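\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Generalization Bound for Symbolic Regression
with Genetic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Generalization Bound for SR with GP}
\institute{}
\maketitle

\begin{abstract}
Symbolic regression (SR) with genetic programming (GP) learns both an
expression tree and the numerical constants inside it.
Nomura, Hamano, and Ono bounded the generalization gap of such models by a
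constant-fitting term plus a structure-selection term.
Their proof combines Rademacher complexity, covering numbers, Dudley's entropy
integral, and the asymptotic enumeration of trees of bounded height.
We prove their full theorem, with explicit constants, using none of these tools.
We place all models in one Euclidean space and exchange the training examples
for Gaussian vectors, one at a time.
The two terms then appear as the Gaussian widths of a ball and of a set of
coordinate vectors.
The depth-aware count of structures follows, in a stronger form, from prefix
notation.
The only inequality quoted beyond elementary probability is McDiarmid's, which
supplies the confidence term.
\keywords{Symbolic regression \and Genetic programming \and
Generalization bound \and Gaussian width.}
\end{abstract}

\section{Introduction}

Symbolic regression (SR)~\cite{kronberger} fits data with a formula whose form
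is not specified in advance.
When the search is carried out by genetic programming (GP)~\cite{koza}, the
formula is stored as a tree, and the data determine both the tree and its
numerical constants.
Either choice can cause overfitting, so a guarantee on unseen data must account
for both.

Several such guarantees are available.
Gelly et al.~\cite{gelly} studied consistency and bloat through the VC
dimension of programs.
Kocabay et al.~\cite{kocabay} assumed Lipschitz operators and applied a
contraction inequality at each level of the tree, obtaining a bound that is
exponential in the depth.
Our subject is the theorem of Nomura, Hamano, and Ono~\cite{nho}, which charges
separately for the constants and for the structure.
The only proof of it that we know is the original one.
That proof passes to Rademacher complexity, splits the class by a finite-union
lemma, treats each structure with covering numbers and Dudley's
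integral~\cite{dudley}, and counts structures with the asymptotic formula of
de~Bruijn, Knuth, and Rice~\cite{bkr}.
The main difficulty is the rate $1/\sqrt m$ in the sample size $m$: the usual
elementary argument, a union bound over one grid of constants, loses a factor
$\sqrt{\log m}$.

In this paper, we obtain the same theorem from three short observations.
First, if the loss is Lipschitz in a Euclidean parameter, exchanging a training
example for a Gaussian vector cannot decrease the expected worst-case gap.
Second, a tree can be made part of that parameter by giving it a coordinate of
its own, so that structures and constants are handled together.
Third, a tree is determined by the list of its labels, so that shapes need not
be counted.

The closest earlier work on the first observation is Maurer's
vector-contraction inequality~\cite{maurer}.
Combined with symmetrization, his Theorem~3 implies our Lemma~\ref{lem:all}
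with the same constant, so that inequality is not new.
The term-by-term replacement and the expression of a distance as a Gaussian
mean come from his proof, which extends a method of Meir and Zhang~\cite{meir}
(see also~\cite{maurerpontil}).
We perform the replacement on the examples themselves, by renaming an
independent copy as in stability analysis~\cite{bousquet}, and so need no
separate symmetrization step.
Prefix notation is due to {\L}ukasiewicz~\cite{luk}, and counting hypotheses by
their descriptions is the classical Occam argument~\cite{blumer}.
Our contribution is this streamlined replacement step and the reduction of the
whole theorem to it and to a count of words.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:result} states
the theorem.
Section~\ref{sec:proof} contains the complete proof.
Section~\ref{sec:practice} considers what the proof says about GP design, and
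Section~\ref{sec:conclusion} closes with a comparison of the arguments.

\section{Setup}
\label{sec:setup}

The setting and the assumptions are those of~\cite{nho}.
Norms are Euclidean, logarithms are natural, and losses and predictors are
measurable.

\subsection{Data and Risks}

An example is a pair $z=(x,y)\in\cX\times\cY\subseteq\R^d\times\R$ with
distribution $\cD$.
The sample $S=(z_1,\dots,z_m)$ consists of $m$ independent examples
$z_i=(x^{(i)},y^{(i)})$.
For a loss $\ell$, the two risks of a predictor $f:\cX\to\R$ are
\[
 L(f)=\E\,\ell(f(x),y),\qquad
 \widehat L_S(f)=\frac1m\sum_{i=1}^m\ell\bigl(f(x^{(i)}),y^{(i)}\bigr).
\]

\subsection{Expression Trees and Budgets}

The operators form a finite nonempty set $\cO$, and each has a single arity
$k\ge1$.
We write $M_k$ for the number of operators of arity $k$, and $M=|\cO|$.
There are $N=N_0+1$ terminals: $N_0$ symbols for the $d\ge1$ input variables
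and any fixed constants, and one symbol $c$ for a learnable constant.

\begin{definition}[Structures and predictors]
A \emph{structure} $T$ is a rooted ordered tree in which every leaf carries a
terminal and every node with $k\ge1$ children carries an operator of arity $k$.
If $p(T)$ leaves carry $c$, then substituting the entries of
$\theta\in\R^{p(T)}$ for them, in a fixed order, gives a predictor
$f_{T,\theta}$.
\end{definition}

\begin{definition}[Budgeted class]
For integers $s,D\ge1$, let $\cT_{s,D}$ be the set of structures with at most
$s$ nodes and at most $D$ edges on any root-to-leaf path.
Given $R>0$, call $(T,\theta)$ \emph{admissible} if $T\in\cT_{s,D}$,
$\theta\in\R^{p(T)}$, and $\norm{\theta}\le R$.
The predictors given by admissible pairs form the class $\cF_{s,D}(R)$.
\end{definition}

\subsection{Assumptions}

The following hold for some $B,G>0$, all admissible pairs $(T,\theta)$ and
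$(T,\theta')$, and all $x\in\cX$, $y\in\cY$, and $a,a'\in\R$.
\begin{description}
\item[(A1) Bounded Lipschitz loss.]
 $\ell(a,y)\in[0,1]$ and $|\ell(a,y)-\ell(a',y)|\le|a-a'|$.
\item[(A2) Bounded predictions.]
 $|f_{T,\theta}(x)|\le B$.
\item[(A3) Coefficient-Lipschitz sensitivity.]
 $|f_{T,\theta}(x)-f_{T,\theta'}(x)|\le G\norm{\theta-\theta'}$.
\end{description}

\section{Main Result}
\label{sec:result}

The statement below is Theorem~1 of~\cite{nho}, with the constants made
explicit and the structure count sharpened.

\begin{theorem}[Generalization bound for GP-based SR]
\label{thm:main}
Assume \textup{(A1)--(A3)} and let $\delta\in(0,1)$.
With probability at least $1-\delta$, every $f\in\cF_{s,D}(R)$ satisfies
\begin{equation}
\label{eq:main}
 L(f)\le\widehat L_S(f)
 +RG\sqrt{\frac{2\pi s}{m}}
 +B\sqrt{\frac{8\pi\log|\cT_{s,D}|}{m}}
 +\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
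Moreover, with $\rho_D=4\cos^2\bigl(\pi/(D+2)\bigr)<4$,
\begin{equation}
\label{eq:count}
 |\cT_{s,D}|\le\min\bigl\{(M+N)^s,\ 2(\rho_DMN)^s\bigr\}.
\end{equation}
In particular, if all operators are unary or binary, then
\begin{equation}
\label{eq:logcount}
 \log|\cT_{s,D}|\le\log2+s\log\bigl(\rho_D(M_1+M_2)(N_0+1)\bigr).
\end{equation}
\end{theorem}

In the notation of~\cite{nho}, we thus have $C_1=\sqrt{2\pi}$,
$C_2=\sqrt{8\pi}$, and $C_3=1/\sqrt2$.
The count proved there is $c_D(s+1)(\rho_DMN)^s$, for arities at most two and
an unspecified $c_D$.
In~\eqref{eq:count}, the prefactor is $2$ and all arities are allowed.

\section{Proof}
\label{sec:proof}

The proof has three steps.
Section~\ref{sec:exchange} bounds the expected gap of any Lipschitz family by a
Gaussian width.
Section~\ref{sec:embed} presents $\cF_{s,D}(R)$ as one such family and
estimates its width.
Section~\ref{sec:count} counts the structures.
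The theorem is then deduced in Section~\ref{sec:finish}.

\subsection{Exchanging Examples for Gaussian Vectors}
\label{sec:exchange}

Let $K\subset\R^n$ be nonempty and bounded.
Let $h(t,z)\in[0,1]$ be measurable in $z$ and satisfy
\begin{equation}
\label{eq:lip}
 |h(t,z)-h(t',z)|\le\norm{t-t'}
 \qquad\text{for all } t,t'\in K \text{ and all } z .
\end{equation}
Put $\mu(t)=\E\,h(t,z)$ and $\Delta(t,z)=\mu(t)-h(t,z)$.

Let $g\sim\cN(0,2\pi I_n)$, and write $r_+=\max\{r,0\}$.
The positive part of a standard normal variable has mean $1/\sqrt{2\pi}$, so
\begin{equation}
\label{eq:pos}
 \E\bigl[\ip{g}{a}_+\bigr]=\norm{a}\qquad\text{for all } a\in\R^n .
\end{equation}

\begin{lemma}[One example]
\label{lem:one}
If $K$ is finite, then for every function $A:K\to\R$,
\[
 \E\max_{t\in K}\bigl[A(t)+\Delta(t,z)\bigr]
 \le\E\max_{t\in K}\bigl[A(t)+\ip{g}{t}\bigr].
\]
\end{lemma}

\begin{proof}
Take $z,z'\sim\cD$ and $g$ independent.
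Let $u$ maximize $A+\Delta(\cdot,z)$ and let $v$ maximize
$A+\Delta(\cdot,z')$, with ties broken by a fixed ordering of $K$.
We show that $\E A(u)+\E\norm{u-v}$ lies between the two sides.

The point $v$ has the same law as $u$ and is independent of $z$, so
$\E\mu(u)=\E\mu(v)=\E\,h(v,z)$.
The left side therefore equals
\[
 \E A(u)+\E\bigl[h(v,z)-h(u,z)\bigr],
\]
which is at most $\E A(u)+\E\norm{u-v}$ by~\eqref{eq:lip}.

For the right side, let $w=u$ if $\ip{g}{u-v}\ge0$, and $w=v$ otherwise.
Given $u$ and $v$, either they coincide or each is chosen with probability
$1/2$.
Hence $\E A(w)=\frac12\E A(u)+\frac12\E A(v)=\E A(u)$.
Also $\ip{g}{w}=\ip{g}{v}+\ip{g}{u-v}_+$, which has mean $\E\norm{u-v}$
by~\eqref{eq:pos} and the independence of $g$ and $(u,v)$.
Choosing $t=w$ shows that the right side is at least $\E A(u)+\E\norm{u-v}$.
\qed
\end{proof}

Because $A$ is arbitrary, it can hold the contributions of all the other
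examples.

\begin{lemma}[All examples]
\label{lem:all}
With $\gamma\sim\cN(0,I_n)$,
\[
 \E\sup_{t\in K}\frac1m\sum_{i=1}^m\Delta(t,z_i)
 \le\sqrt{\frac{2\pi}{m}}\;\E\sup_{t\in K}\ip{\gamma}{t}.
\]
\end{lemma}

\begin{proof}
Suppose first that $K$ is finite.
Let $g_1,\dots,g_m$ be copies of $g$, independent of each other and of $S$,
and set
\[
 H_j=\E\max_{t\in K}
 \Bigl[\sum_{i\le j}\ip{g_i}{t}+\sum_{i>j}\Delta(t,z_i)\Bigr],
 \qquad 0\le j\le m .
\]
For $j\ge1$, condition on everything except $z_j$ and $g_j$, and apply
Lemma~\ref{lem:one} with
$A(t)=\sum_{i<j}\ip{g_i}{t}+\sum_{i>j}\Delta(t,z_i)$.
This gives $H_{j-1}\le H_j$.
Thus $H_0/m\le H_m/m$, which is the claim, since $g_1+\dots+g_m$ has the law of
$\sqrt{2\pi m}\,\gamma$.

For general $K$, the function $\Delta(\cdot,z)$ is continuous
by~\eqref{eq:lip}.
The supremum on the left may therefore be taken over a fixed dense sequence in
$K$, and in particular it is measurable.
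Apply the finite case to the initial segments of that sequence and use bounded
convergence.
\qed
\end{proof}

The expectation $\E\sup_{t\in K}\ip{\gamma}{t}$ is called the \emph{Gaussian
width} of $K$.

\subsection{Constants and Structures in One Space}
\label{sec:embed}

We apply Lemma~\ref{lem:all} once, to the entire class.
Write $\cT=\cT_{s,D}$ and
\[
 \Phi(S)=\sup_{f\in\cF_{s,D}(R)}\bigl(L(f)-\widehat L_S(f)\bigr).
\]

\begin{lemma}[Expected gap]
\label{lem:gap}
Under \textup{(A1)--(A3)},
\[
 \E\,\Phi(S)\le\sqrt{\frac{2\pi}{m}}
 \Bigl(RG\sqrt s+2B\sqrt{\log|\cT|}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $(e_T)_{T\in\cT}$ be the standard basis of $\R^{\cT}$.
Since $p(T)\le s$, we may pad each $\theta$ with zeros and regard it as a
vector in $\R^s$.
Represent an admissible pair $(T,\theta)$ by the point
\[
 t=\bigl(G\theta,\ \sqrt2\,B\,e_T\bigr)\in\R^s\times\R^{\cT}.
\]
Distinct pairs give distinct points.
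Let $K$ be the set of these points, and put
$h(t,(x,y))=\ell(f_{T,\theta}(x),y)$.

Two points with the same tree are at distance $G\norm{\theta-\theta'}$, and two
points with different trees are at distance at least $2B$.
By (A3) in the first case and (A2) in the second, the predictions differ by at
most the distance.
So (A1) gives~\eqref{eq:lip}, and the left side in Lemma~\ref{lem:all} is
$\E\,\Phi(S)$.

To bound the width, split $\gamma=(\xi,\eta)\in\R^s\times\R^{\cT}$.
Then
\[
 \E\sup_{t\in K}\ip{\gamma}{t}
 \le RG\,\E\norm{\xi}+\sqrt2\,B\,\E\max_{T\in\cT}\eta_T .
\]
Jensen's inequality gives $\E\norm{\xi}\le\sqrt s$ and, for every $\lambda>0$,
\[
 \E\max_T\eta_T\le\frac1\lambda\log\sum_T\E\,e^{\lambda\eta_T}
 =\frac{\log|\cT|}{\lambda}+\frac\lambda2 .
\]
Since $|\cT|\ge N\ge2$, we may take $\lambda=\sqrt{2\log|\cT|}$.
The last expression is then $\sqrt{2\log|\cT|}$, and Lemma~\ref{lem:all} gives
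the claim.
\qed
\end{proof}

\subsection{Counting Structures}
\label{sec:count}

A label determines the number of children of its node, so the labels already
encode the shape of the tree.

\begin{lemma}[Prefix count]
\label{lem:count}
Inequality~\eqref{eq:count} holds for all $s,D\ge1$.
\end{lemma}

\begin{proof}
Write a tree in prefix notation: the label of the root, followed by the words
of its subtrees from left to right.
To decode, read one symbol; stop if it is a terminal, and decode $k$ subtrees
in turn if it is an operator of arity $k$.
By induction on size, this recovers the tree and stops at the end of its word,
whatever symbols follow.
Padding on the right with $c$ therefore maps $\cT_{s,D}$ injectively to words
of length $s$ over $M+N$ symbols.
Hence $|\cT_{s,D}|\le(M+N)^s$.

For the second bound, note that $M+N\le2MN$.
If $D\ge2$, then $\rho_D\ge4\cos^2(\pi/4)=2$, so $(M+N)^s\le(\rho_DMN)^s$.
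If $D=1$, then $\rho_D=1$ and only the first symbol of a word can be an
operator, so $|\cT_{s,1}|\le(M+N)N^{s-1}\le2(MN)^s$.
\qed
\end{proof}

\subsection{Proof of the Main Theorem}
\label{sec:finish}

We use McDiarmid's inequality~\cite{mcdiarmid} in the following form.
If a measurable function $\Psi$ of $m$ independent variables changes by at most
$1/m$ whenever one variable is changed, then
$\Pr(\Psi>\E\Psi+\varepsilon)\le e^{-2m\varepsilon^2}$ for all $\varepsilon>0$.

The function $\Phi$ has this property because $\ell$ takes values in $[0,1]$.
Hence, with probability at least $1-\delta$,
\[
 \Phi(S)\le\E\,\Phi(S)+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
Inserting Lemma~\ref{lem:gap} yields~\eqref{eq:main}.
Lemma~\ref{lem:count} gives~\eqref{eq:count}, and taking logarithms with
$M=M_1+M_2$ and $N=N_0+1$ gives~\eqref{eq:logcount}.
\qed

\section{Connecting the Proof to GP Practice}
\label{sec:practice}

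Nomura et al.\ relate the two terms of~\eqref{eq:main} to parsimony pressure,
depth limits, and numerically stable operators.
The present proof adds one observation about each term.

\subsection{Structure-Selection Term}

For $D\ge2$, the depth-aware base $\rho_DMN$ is never smaller than the base
$M+N$, which ignores depth.
With seven operators and six terminals, for example, the former lies between
$84$ and $168$, while the latter is $13$.
The dependence of $\rho_D$ on $D$ therefore does not by itself measure the
benefit of a depth limit.
Such a limit can still improve the bound.
A unary/binary tree of depth at most $D$ has at most $2^{D+1}-1$ nodes, so in
that regime $s$ may be replaced by $\min\{s,2^{D+1}-1\}$ throughout
Theorem~\ref{thm:main}.

\subsection{Constant-Fitting Term}

In Lemma~\ref{lem:gap}, the factor $R\sqrt s$ serves only as a bound on the
Gaussian width of the set of permitted constant vectors.
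If the optimizer is confined to a smaller set fixed in advance, the width of
that set can be used instead.
For instance, allowing at most $p$ learnable constants per tree replaces
$R\sqrt s$ by $R\sqrt p$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the theorem of Nomura, Hamano, and Ono under its original
assumptions and with explicit constants.
The exchange argument of Section~\ref{sec:exchange} takes the place of
symmetrization, contraction for the loss, the covering estimate, and Dudley's
integral.
One coordinate per tree takes the place of the finite-union lemma and its
additional concentration argument.
Prefix notation takes the place of the de~Bruijn--Knuth--Rice asymptotics.
Merely substituting Maurer's inequality for Dudley's in the original proof
would leave symmetrization, the finite-union lemma, and the asymptotics in
place, and would add the proof of that inequality.

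The bound remains a worst-case one, since $B$ and $G$ must hold uniformly over
the class and can be very large for nested operators.
Replacing them by quantities measured on the data, as proposed in~\cite{nho},
is not addressed here.

\end{document}
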